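\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1.3in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\def\bR{\mathbb{R}}
\def\bQs{\overline{Q}_s^*}
\def\zLC{z_{\text{LC}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}

\title{On the Strength of Lagrangian Cuts: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a direct proof of the theorem of Chen and Luedtke that the Lagrangian cuts of a two-stage stochastic integer program together yield exactly the dual decomposition bound. The earlier proof relies on the Car{\o}e--Schultz characterization of that bound and a further separation argument. Ours uses neither, and it does not invoke linear programming duality. Sums of Lagrangian cuts form a polyhedral cone, and an optimal solution of the master problem is the coefficient vector of one of the inequalities defining this cone. We also reduce the proof of Chen and Luedtke's convergence theorem for restricted separation to one chain of inequalities.
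\end{abstract}

\section{Introduction}

We consider lower bounds for the two-stage stochastic integer program (SIP)
\begin{equation}\label{SIP}
\min_{x,y^s}\Big\{c^\top x+\sum_{s\in S}p_s(q^s)^\top y^s:(x,y^s)\in K^s,\ s\in S\Big\}.
\end{equation}
The scenario set $S$ is finite, and the probabilities $p_s$ are positive and sum to one. Scenario $s$ has the nonempty feasible set
\[
K^s=\{(x,y)\in X\times Y:Ax\geq b,\ T^sx+W^sy\geq h^s\},
\]
in which $X\subseteq\bR^n$ and $Y\subseteq\bR^{n_y}$ require specified coordinates to be integer.

Optimizing over the sets $K^s$ one at a time leads to two bounds on \eqref{SIP}. Car{\o}e and Schultz \cite{CS} let each scenario choose its own $x$ and put prices on disagreement, obtaining the dual decomposition bound $z_D$. Zou et al.\ \cite{ZAS} and Rahmaniani et al.\ \cite{BDD} use such subproblems to generate Lagrangian cuts for a Benders master problem. With every cut present, the master problem gives a bound $\zLC$. Li and Grossmann \cite{LG} prove $\zLC\geq z_D$, and Chen and Luedtke \cite[Theorem 3]{CL} prove $\zLC=z_D$.

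The arguments for this equality that we know of pass through a third problem, obtained from \eqref{SIP} by replacing each $K^s$ with its convex hull. Car{\o}e and Schultz \cite{CS}, following Geoffrion \cite{Geo}, show that this problem has value $z_D$. Chen and Luedtke cite that theorem, project each hull to the master variables, and identify the projection with the set defined by the cuts using a separating hyperplane. Chen et al.\ \cite{CGL} apply linear programming (LP) duality to the Dantzig--Wolfe form of the convexified problem and recover its value with one cut per block. F\"ullner et al.\ \cite{FSR} analyze normalized multistage cuts through convex hulls of epigraphs. Dey et al.\ \cite{DMM} emphasize that Geoffrion's theorem carries an often unstated finiteness or rationality hypothesis, which makes the hulls polyhedral.

We work instead with the cone generated by the cuts. The ideas behind this are classical. In semi-infinite programming this object is called the characteristic cone \cite{GL}, and adding one valid inequality per set underlies the formula for the support function of an intersection \cite[Corollary 16.4.1]{Roc}. Kuhn \cite{Kuhn} derives theorems of the alternative by eliminating variables, and Basu et al.\ \cite{BMR} develop semi-infinite duality by elimination. We use none of these duality results. Our observation is that $z_D$ is, by its definition, the height of the cone above the objective vector, so the third problem is not needed.

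This paper makes the following contributions.
\begin{enumerate}
\item We prove $\zLC=z_D$ with one application of Fourier--Motzkin elimination (Theorem \ref{thm:main}). Both stages may be mixed-integer, the sets $K^s$ may be unbounded, and relatively complete recourse is not required.
\item When the subproblem values are finite, as they are taken to be in \cite{CL}, we show that one supporting hyperplane can replace both polyhedrality and elimination (Proposition \ref{prop:finite}).
\item We shorten the proof of the convergence theorem \cite[Theorem 5]{CL} to a single estimate (Theorem \ref{thm:conv}).
\end{enumerate}

\section{Preliminaries}

We write $\inf$ and $\sup$ to allow infinite optimal values, with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$.

\subsection{Lagrangian Cuts}

For $(\pi,\pi_0)\in\bR^n\times\bR_+$, put
\[
\bQs(\pi,\pi_0)=\inf\{\pi^\top x+\pi_0(q^s)^\top y:(x,y)\in K^s\}.
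\]
The associated {\it Lagrangian cut} is
\begin{equation}\label{cut}
\pi^\top x+\pi_0\theta_s\geq\bQs(\pi,\pi_0),
\end{equation}
which is vacuous if its right-hand side is $-\infty$. Let $F$ be the set of points $(x,\theta)\in\bR^n\times\bR^S$ satisfying all cuts of all scenarios, and let $p=(p_s)_{s\in S}$. Then
\[
\zLC:=\inf\{c^\top x+p^\top\theta:(x,\theta)\in F\}.
\]

\subsection{Dual Decomposition}

Give scenario $s$ a copy $x^s$ of $x$ and dualize the equation $x^s=x$ with multiplier $p_s\lambda^s$. The resulting {\it nonanticipative Lagrangian dual} is
\[
z_D:=\sup_\lambda\Big\{\sum_{s\in S}p_s\bQs(c+\lambda^s,1):\sum_{s\in S}p_s\lambda^s=0\Big\}.
\]
Since $\bQs$ is positively homogeneous, the substitution $\pi^s=p_s(c+\lambda^s)$ gives
\begin{equation}\label{dual}
z_D=\sup_\pi\Big\{\sum_{s\in S}\bQs(\pi^s,p_s):\sum_{s\in S}\pi^s=c\Big\}.
\end{equation}

\subsection{Polyhedra}

Theorem \ref{thm:main} uses two standard facts. Both are also used in \cite{CL}, at the step asserting that the projected hulls are polyhedra.

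First, we assume that each $\conv(K^s)$ is a polyhedron, that is,
\begin{equation}\label{poly}
\conv(K^s)=\conv(V^s)+\cone(R^s)\quad\text{for some finite sets }V^s,R^s.
\end{equation}
By Meyer's theorem \cite{Mey}, this holds whenever the constraint data are rational.

Second, projecting the solution set of finitely many homogeneous linear inequalities onto a subset of the coordinates gives another set of the same kind. This is Fourier--Motzkin elimination: to remove a variable, keep the inequalities that do not involve it and require each of its lower bounds to be at most each of its upper bounds.

\section{Strength of Lagrangian Cuts}

Encode an inequality $u^\top x+w^\top\theta\geq\tau$ by the triple $(u,w,\tau)$. Adding one cut from each scenario, and possibly lowering the right-hand side, produces the triples in
\[
C:=\Big\{\Big(\sum_{s\in S}\pi^s,\,w,\,\tau\Big):\pi^s\in\bR^n,\ w\in\bR_+^S,\ \tau\in\bR,\ \tau\leq\sum_{s\in S}\bQs(\pi^s,w_s)\Big\}.
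\]
Because $\bQs(0,0)=0$, we have $(0,0,-1)\in C$. Both bounds can be read from $C$.

\begin{prop}\label{prop:C}
The following statements hold.
\begin{enumerate}
\item[(a)] $z_D=\sup\{\tau:(c,p,\tau)\in C\}$.
\item[(b)] $(x,\theta)\in F$ if and only if $u^\top x+w^\top\theta\geq\tau$ for all $(u,w,\tau)\in C$.
\end{enumerate}
In particular, $\zLC\geq z_D$.
\end{prop}
\begin{proof}
Part (a) restates \eqref{dual}. For (b), a point satisfying the cuts satisfies their sums. Conversely, each nonvacuous cut belongs to $C$, as we may choose zero coefficients for the other scenarios. Taking $(u,w)=(c,p)$ in (b) gives $\zLC\geq z_D$.
\end{proof}

Part (b) says that the points of $F$ are the coefficient vectors of linear upper bounds on $\tau$ over $C$. This yields the main theorem.

\begin{thm}[Chen and Luedtke {\cite[Theorem 3]{CL}}]\label{thm:main}
Under \eqref{poly}, we have $\zLC=z_D$, provided that $z_D>-\infty$ or $F\neq\emptyset$.
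\end{thm}
\begin{proof}
By the definition of $\bQs$, the set $C$ is the projection onto $(u,w,\tau)$ of the solutions of
\begin{equation}\label{system}
\begin{gathered}
u=\sum_{s\in S}\pi^s,\qquad\tau=\sum_{s\in S}\tau_s,\qquad w\geq0,\\
(\pi^s)^\top x+w_s(q^s)^\top y\geq\tau_s\quad\text{for all }(x,y)\in K^s,\ s\in S.
\end{gathered}
\end{equation}
By \eqref{poly}, it is equivalent to impose the last inequality only for $(x,y)\in V^s$ and, with right-hand side $0$, for $(x,y)\in R^s$. The system is then finite and homogeneous, so elimination gives
\[
C=\{(u,w,\tau):u^\top x^j+w^\top\theta^j\geq\alpha_j\tau,\ j\in J\}
\]
for finitely many vectors $(x^j,\theta^j,\alpha_j)$. Since $(0,0,-1)\in C$, each $\alpha_j$ is nonnegative, and we scale so that $\alpha_j\in\{0,1\}$. Proposition \ref{prop:C} now shows that $(x^j,\theta^j)\in F$ whenever $\alpha_j=1$, and that
\[
z_D=\sup\{\tau:c^\top x^j+p^\top\theta^j\geq\alpha_j\tau,\ j\in J\}.
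\]

If $z_D>-\infty$, the constraints here with $\alpha_j=0$ hold, and therefore
\[
z_D=\inf\{c^\top x^j+p^\top\theta^j:\alpha_j=1\}\geq\zLC\geq z_D.
\]

If $z_D=-\infty$, then $c^\top x^j+p^\top\theta^j<0$ for some $j$ with $\alpha_j=0$. By Proposition \ref{prop:C}(b), adding any positive multiple of $(x^j,\theta^j)$ to a point of $F$ gives a point of $F$. As $F\neq\emptyset$ in this case, $\zLC=-\infty$.
\end{proof}

The proviso in Theorem \ref{thm:main} loses nothing. It is automatic in \cite{CL}, where $\bQs$ is introduced as a real-valued function, and it holds for every feasible SIP. When it fails, $z_D=-\infty$ and $\zLC=+\infty$, so the equality is false.

The proof also exhibits an optimal solution. If $z_D$ is finite, some inequality with $\alpha_j=1$ is tight at $(c,p,z_D)$, and its coefficient vector $(x^j,\theta^j)$ attains $\zLC$.

When $\bQs$ is real-valued, one can find such an inequality without \eqref{poly}. We use the supporting hyperplane theorem \cite[Section 11]{Roc} in the following form: for each boundary point of a convex cone in $\bR^d$, some nonzero linear function is nonnegative on the cone and vanishes at that point.

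\begin{prop}\label{prop:finite}
If every $\bQs$ is finite on $\bR^n\times\bR_+$, then $\zLC=z_D$, whether or not \eqref{poly} holds.
\end{prop}
\begin{proof}
We have $\zLC\geq z_D>-\infty$, so we may suppose that $z_D$ is finite. The set $C$ is a convex cone by \eqref{system}, and $(c,p,z_D)$ lies on its boundary by Proposition \ref{prop:C}(a). Hence there is $(x,\theta,\alpha)\neq0$ with
\[
u^\top x+w^\top\theta\geq\alpha\tau\ \text{ on }C,\qquad c^\top x+p^\top\theta=\alpha z_D.
\]
As before, $\alpha\geq0$. By finiteness, every $(u,w)\in\bR^n\times\bR_+^S$ occurs in a triple of $C$. Thus $\alpha=0$ would force $x=0$, $\theta\geq0$ and $p^\top\theta=0$, so that $(x,\theta,\alpha)=0$. We may therefore scale to $\alpha=1$. Then $(x,\theta)\in F$ by Proposition \ref{prop:C}(b), and its objective value is $z_D$.
\end{proof}

\section{Convergence of Restricted Separation}

Chen and Luedtke also study a cutting-plane method that draws the coefficients for scenario $s$ from a fixed compact set $\Pi_s\subseteq\bR^n\times\bR_+$ and separates only approximately \cite[Algorithm 2]{CL}. Fix $s$, abbreviate $a=(\pi,\pi_0)$, and let $\xi^t=(x^t,\theta_s^t)$ come from the master solution at iteration $t$. Separation to relative tolerance $\delta\in[0,1)$ means that, whenever $\xi^t$ violates a cut with coefficients in $\Pi_s$, the method adds a cut with coefficients $a^t\in\Pi_s$ satisfying
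\begin{equation}\label{tol}
\bQs(a^t)-(a^t)^\top\xi^t\geq(1-\delta)\sup_{a\in\Pi_s}\big\{\bQs(a)-a^\top\xi^t\big\}.
\end{equation}
Cuts are never removed, so all later iterates satisfy this cut.

The proof below is Kelley's classical argument \cite{Kel}, applied directly at the accumulation point. It avoids the Lipschitz continuity of $\bQs$ and the packing argument in $\Pi_s$ that are used in \cite{CL}.

\begin{thm}[Chen and Luedtke {\cite[Theorem 5]{CL}}]\label{thm:conv}
Suppose that $\Pi_s$ is bounded and that every iteration separates to relative tolerance $\delta\in[0,1)$. Then each accumulation point $\bar\xi$ of $(\xi^t)$ satisfies all cuts \eqref{cut} with coefficients in $\Pi_s$.
\end{thm}
\begin{proof}
Let $L$ bound the Euclidean norms of the points of $\Pi_s$, and fix $a\in\Pi_s$ with $\bQs(a)$ finite. An added cut holds at all later iterates, and hence at $\bar\xi$. So if $\xi^t$ violates the cut given by $a$, then \eqref{tol} yields
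\[
(1-\delta)\big(\bQs(a)-a^\top\xi^t\big)\leq\bQs(a^t)-(a^t)^\top\xi^t\leq(a^t)^\top(\bar\xi-\xi^t)\leq L\|\bar\xi-\xi^t\|.
\]
Otherwise the first expression is nonpositive, so it is again at most the last. Letting $\xi^t\to\bar\xi$ along a subsequence gives $\bQs(a)\leq a^\top\bar\xi$.
\end{proof}

\section{Conclusion}

The equality $\zLC=z_D$ follows from describing the cone of summed Lagrangian cuts by linear inequalities. The dual decomposition bound is the height of this cone above $(c,p)$, and the inequality that limits the height supplies a master solution of the same value. The convexified problem, the Car{\o}e--Schultz theorem with the LP duality behind it, and the scenario-by-scenario separation argument all drop out of the proof.

\begin{thebibliography}{99}

\bibitem{CS} C.~C. Car{\o}e and R.~Schultz, ``Dual decomposition in stochastic integer programming,'' {\em Operations Research Letters}, vol.~24, 1999.

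\bibitem{ZAS} J.~Zou, S.~Ahmed, and X.~A. Sun, ``Stochastic dual dynamic integer programming,'' {\em Mathematical Programming}, vol.~175, 2019.

\bibitem{BDD} R.~Rahmaniani, S.~Ahmed, T.~G. Crainic, M.~Gendreau, and W.~Rei, ``The Benders dual decomposition method,'' {\em Operations Research}, vol.~68, 2020.

\bibitem{LG} C.~Li and I.~E. Grossmann, ``An improved L-shaped method for two-stage convex 0--1 mixed integer nonlinear stochastic programs,'' {\em Computers \& Chemical Engineering}, vol.~112, 2018.

\bibitem{CL} R.~Chen and J.~Luedtke, ``On generating Lagrangian cuts for two-stage stochastic integer programs,'' {\em INFORMS Journal on Computing}, vol.~34, 2022. Numbering follows arXiv:2106.04023.

\bibitem{Geo} A.~M. Geoffrion, ``Lagrangean relaxation for integer programming,'' {\em Mathematical Programming Study}, vol.~2, 1974.

\bibitem{CGL} R.~Chen, O.~G\"unl\"uk, and A.~Lodi, ``Recovering Dantzig--Wolfe bounds by cutting planes,'' arXiv:2301.13149, 2023.

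\bibitem{FSR} C.~F\"ullner, X.~A. Sun, and S.~Rebennack, ``Generating Lagrangian cuts using normalized dual problems in multistage stochastic mixed-integer programming,'' {\em INFORMS Journal on Computing}, 2026, doi:10.1287/ijoc.2024.1039.

\bibitem{DMM} S.~S. Dey, F.~Meunier, and D.~A. Mor\'an R., ``Geoffrion's theorem beyond finiteness and rationality,'' arXiv:2510.10966, 2025.

\bibitem{GL} M.~A. Goberna and M.~A. L\'opez, {\em Linear Semi-Infinite Optimization}. Wiley, 1998.

\bibitem{Roc} R.~T. Rockafellar, {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{Kuhn} H.~W. Kuhn, ``Solvability and consistency for linear equations and inequalities,'' {\em American Mathematical Monthly}, vol.~63, 1956.

\bibitem{BMR} A.~Basu, K.~Martin, and C.~T. Ryan, ``Projection: A unified approach to semi-infinite linear programs and duality in convex programming,'' arXiv:1304.3030, 2013.

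\bibitem{Mey} R.~R. Meyer, ``On the existence of optimal solutions to integer and mixed-integer programming problems,'' {\em Mathematical Programming}, vol.~7, 1974.

\bibitem{Kel} J.~E. Kelley, Jr., ``The cutting-plane method for solving convex programs,'' {\em Journal of the Society for Industrial and Applied Mathematics}, vol.~8, 1960.

\end{thebibliography}
\end{document}
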